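# Tight Exponents for AND/OR Search Spaces on Every Graph, over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND/OR search graph, the OR search graph and the AND/OR search tree of a graphical model are bounded exponentially by its tree-width $w^*$, its path-width $pw^*$ and its legal-tree depth $m^*$. The paper shows that there is no connected graph on which these bounds can be improved by a power of the domain size $k$. For every fixed connected graph and large $k$, one binary constraint network requires $k^{w^*+1}$, $k^{pw^*+1}$ and $k^{m^*}$ arcs, respectively, up to powers of $\log k$. This holds even with arbitrary merging, dynamic variable ordering and overlapping OR branches. For belief networks over any fixed connected directed acyclic graph, the same exponents are needed merely to approximate the joint distribution within any fixed total variation distance below one.

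## 1 Introduction

Search algorithms for graphical models are analyzed through the size of the space they traverse. [Dechter] introduced AND/OR search spaces for such models and bounded their sizes by parameters of the primal graph. These bounds use only the independencies that the graph displays. The *minimal* AND/OR graph, in which all identical subproblems are merged, can be far smaller. Further savings may come from choosing variables dynamically, from branching on overlapping sets of assignments, or from settling for an approximation.

This paper asks whether there is any graph on which these devices lower the worst-case exponent. The strongest earlier answer that we know of, for circuits tailored to one network, determines the exponent only up to a constant factor: it is $\Omega(w^*)$ [Berkholz & Vinall-Smeeth2025].

We determine it exactly, for all three search spaces. Let the primal graph be connected, with $n$ variables, and let $\kappa$ be $w^*+1$, $pw^*+1$ or $m^*$, according to the space. The known upper bound is $O(nk^\kappa)$ arcs. We prove the following lower bounds whenever the base is at least one.

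- On every graph having an ordering of width $d$, some backtrack-free binary network requires $(k/(16d\ln k))^\kappa$ arcs. Here $d$ is the plain width, not the induced width, so $d\le5$ for planar graphs of any size.
- On every directed acyclic graph, some belief network requires $\frac\delta2(\delta^3k/(6000n^9\ln k))^\kappa$ arcs for approximation within total variation distance $1-\delta$.
- If OR nodes branch on the values of a single variable, as in ordinary search, graph coloring already requires $(k/\Delta-1)^\kappa$ arcs, where $\Delta$ is the maximum degree.

Section 2 gives background. Section 3 defines the representations and extracts tree-decompositions from them. Section 4 treats constraint networks and Section 5 treats belief networks. Section 6 discusses related work and the sources of the ideas used.

## 2 Preliminaries and Background

A **graphical model** has $n\ge2$ variables, each with domain $[k]=\{1,\dots,k\}$, $k\ge2$, and a set of functions. Its primal graph $G$ joins variables that share a scope. We assume throughout that $G$ is connected.

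In a **constraint network** the functions are relations. In a **belief network** they are conditional probability tables (CPTs), one for each *family*, which consists of a variable and its parents in a directed acyclic graph (DAG). Its primal graph is the moral graph.

**Graph parameters.** The *width* of an ordering is the largest number of earlier neighbors of a variable. A *tree-decomposition* assigns clusters of variables to the nodes of a tree, so that every edge lies in a cluster and the clusters containing any given variable form a nonempty subtree. The least possible maximum cluster size is $w^*+1$. When the tree must be a path it is $pw^*+1$. A *legal tree* is a rooted tree on the variables in which every edge of $G$ joins an ancestor to a descendant. We let $m^*$ be the minimum, over legal trees, of the number of variables on a longest branch.

**Distributions.** We call a distribution $P$ on $[k]^n$ *$\lambda$-spread* if, along some ordering, every value of every variable has probability at most $1/\lambda$ given the earlier variables. By the chain rule, for any set $U$ of variables and any sets $L_X$ of at most $\ell$ values,

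$$P(x_X\in L_X\text{ for all }X\in U)\le(\ell/\lambda)^{|U|}.\tag{1}$$

The total variation distance between $P$ and $Q$ is $1-\sum_x\min(P(x),Q(x))$.

## 3 AND/OR Circuits for Graphical Models

DEFINITION **1 (AND/OR circuit)** *A circuit $C$ is a rooted DAG in which each node $g$ has a set of variables $var(g)$.*

- *A leaf is labeled $\langle X,a\rangle$ and has the set $\{X\}$.*
- *An AND node has two children, whose sets partition its own.*
- *An OR node has one or more children, whose sets equal its own.*

*The root has all the variables. The size $|C|$ is the number of arcs. A* solution subtree *contains the root, one child of each of its OR nodes and both children of each of its AND nodes. Its leaves* spell *a full assignment. The circuit* represents *the set of assignments so spelled.*

These are smooth multi-valued DNNFs [Darwiche & Marquis2002]. In a *weighted* circuit, the arcs leaving each OR node carry positive weights summing to one. Choosing children by these weights gives a random solution subtree, and hence a distribution on assignments. Arbitrary nonnegative weights can be normalized bottom-up to this form without adding arcs. Weighted circuits are the complete and decomposable sum-product networks of [Poon & Domingos2011].

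We consider three kinds of circuits, each with its exponent $\kappa$. **Every statement involving $\kappa$ applies to all three.**

| Kind | Restriction | Generalizes | $\kappa$ |
|---|---|---|---|
| general | none | AND/OR search graph | $w^*+1$ |
| chain | every AND node has a leaf child | OR search graph | $pw^*+1$ |
| tree | the DAG is a tree | AND/OR search tree | $m^*$ |

A circuit of any kind is a *decision circuit* if each OR node branches on some variable $X$. This means that each child forces one value of $X$, and different children force different values. Different paths may order the variables differently.

An AND/OR search graph, however it is merged, becomes a decision circuit when dead-ends are removed and AND nodes are made binary. The number of arcs grows by at most a constant factor. The constructions of [Dechter, Theorems 3 and 9] thus give decision circuits of size $O(nk^\kappa)$ for every consistent constraint network and, with weights, for every belief network. The exponents $w^*+1$ and $pw^*+1$ arise because we count arcs: a variable has at most $k^{w^*}$ or $k^{pw^*}$ distinct subproblems, each with $k$ branches.

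Unrestricted OR nodes can be much more powerful than decisions.

**Example 1** *Fix $G$ and consider its proper $k$-colorings. In the manner of color-coding [Alon et al.1995], give each color a uniformly random independent set of $G$. Let $D_X$ be the set of colors whose independent set contains $X$. The box $\prod_XD_X$ contains only proper colorings, and it contains any given one with probability at least $2^{-n^2}$. Hence $O(\log k)$ boxes cover all proper colorings, which gives a circuit of size $O(k\log k)$. The exponent of $k$ is one, whatever the tree-width. Theorem 2 will show that decision circuits need $\Omega(k^{w^*+1})$ arcs.*

Counting distinct subproblems therefore cannot prove the bounds we seek.

### 3.1 From Solution Subtrees to Tree-Decompositions

A node $g$ divides a solution subtree containing it into two *sides*: the subtree rooted at $g$, and the rest. The *$X$-side* is the one containing the leaf of $X$. We use two consequences of Definition 1.

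**Splicing.** If two solution subtrees contain $g$, then one side of the first and the opposite side of the second form a solution subtree.

**Independence.** In a weighted circuit, the probability of a solution subtree is the product of the weights on the two sides. Hence, given that the random solution subtree contains $g$, its two sides are independent.

DEFINITION **2 (route)** *In a solution subtree $S$, take the path from the leaf of $X$ to the leaf of $Y$ and delete its top node. The remaining sequence $g_0,\dots,g_t$ is the* route *from $X$ to $Y$.*

The route consists of the nodes of $S$ whose variable set contains exactly one of $X$ and $Y$. The $X$-side of $g_i$ determines the part of the route before $g_i$, and the $Y$-side determines the part after it.

DEFINITION **3 (lists, covered edge)** *A* list system *gives a set $L(g,X)\subseteq[k]$ for every node $g$ and variable $X$. Let $S$ spell $x$. Then $X$ is* listed *at a node $g$ of $S$ if $x_X\in L(g,X)$. An edge $XY$ of $G$ with route $g_0,\dots,g_t$ is* covered *in $S$ if, for some $0\le j<t$, $X$ is listed at $g_0,\dots,g_j$ and $Y$ is listed at $g_{j+1},\dots,g_t$.*

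A *step* of $S$ is an internal node together with its children in $S$. A step is determined by an AND node or by an arc leaving an OR node, so $C$ has at most $|C|$ different steps.

Each step $\sigma$ has a *witness set* $W(\sigma)$. For general and chain circuits it consists of the at most three nodes of $\sigma$. For tree circuits it consists of the nodes of $\sigma$ and of all steps on the unique path from the root to $\sigma$. In each case $W(\sigma)$ depends only on $\sigma$, and lies in every solution subtree having that step.

**Proposition 1** *If every edge of $G$ is covered in $S$, then $S$ has a step $\sigma$ such that at least $\kappa$ variables are listed at nodes of $W(\sigma)$.*

**Proof.** The steps of $S$ form a tree $T$, isomorphic to the tree of its internal nodes. Mark a step for $X$ if $X$ is listed at one of its nodes. Since $X$ lies on a covered edge, it is listed at its own leaf. Let $T_X$ be the connected component of the steps marked for $X$ that contains the step holding this leaf.

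Consider an edge $XY$ with route $g_0,\dots,g_t$. The path of $T$ between the steps holding the two leaves is $\sigma_1,\dots,\sigma_t$, where $\sigma_i$ contains $g_{i-1}$ and $g_i$. For $j$ as in Definition 3, the steps $\sigma_1,\dots,\sigma_{j+1}$ are marked for $X$, and $\sigma_{j+1},\dots,\sigma_t$ are marked for $Y$. So $T_X$ and $T_Y$ meet. The clusters $\{X:\sigma\in T_X\}$ therefore form a tree-decomposition of $G$, and one of them has at least $w^*+1$ variables.

In a chain circuit $T$ is a path, so some cluster has at least $pw^*+1$ variables.

For a tree circuit, let $top(X)$ be the highest step of $T_X$. Make $X$ an ancestor of $Y$ when $top(X)$ is a proper ancestor of $top(Y)$, and order variables having the same top linearly. This defines a rooted forest. Adjacent variables are comparable in it, since their subtrees meet. As $G$ is connected, the forest is a legal tree, so it has a branch with at least $m^*$ variables. Take $\sigma=top(Y)$ for the last variable $Y$ of this branch. □

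## 4 Lower Bounds for Constraint Networks

Let $\pi(g,X)$ be the set of values that $X$ takes in solution subtrees containing $g$. This set is defined whether or not $X\in var(g)$.

**Proposition 2** *Let $\ell\ge1$. Suppose that for every edge $XY$, every node $g$ on a route from $X$ to $Y$ satisfies*

$$\min(|\pi(g,X)|,|\pi(g,Y)|)\le\ell.\tag{2}$$

*If $C$ spells every assignment in the support of a $\lambda$-spread distribution $P$, then $|C|\ge(\lambda/\ell)^\kappa$.*

**Proof.** Along a route $g_0,\dots,g_t$ from $X$ to $Y$ in $S$, we have $\pi(g_i,X)\subseteq\pi(g_{i+1},X)$. Indeed, let $S'$ contain $g_i$ and give $X$ the value $a$. Splice the $X$-side of $g_i$ in $S'$ with its $Y$-side in $S$. The result contains $g_{i+1}$ and gives $X$ the value $a$. Symmetrically, $\pi(g_i,Y)\supseteq\pi(g_{i+1},Y)$.

Let $L(g,X)=\pi(g,X)$ if this set has at most $\ell$ values, and let it be empty otherwise. Let $j$ be the largest index below $t$ with $|\pi(g_j,X)|\le\ell$. It exists because $g_0$ is a leaf of $X$. Then $|\pi(g_{j+1},Y)|\le\ell$, either by (2) or because $g_{j+1}$ is a leaf of $Y$. By the two inclusions, $XY$ is covered.

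Call a step $\sigma$ *large* if at least $\kappa$ variables have a nonempty list at some node of $W(\sigma)$. By Proposition 1, every solution subtree has a large step. For each large step, fix $\kappa$ such variables and one such list for each. By the definition of $\pi$, every solution subtree having this step takes its values for those variables from those lists. By (1), the assignments spelled by such subtrees have total probability at most $(\ell/\lambda)^\kappa$. Summing over steps gives $1\le|C|(\ell/\lambda)^\kappa$. □

### 4.1 The case of decision circuits

THEOREM **2** *Let $G$ have maximum degree $\Delta<k$. Every decision circuit representing the proper $k$-colorings of $G$ has size at least $(k/\Delta-1)^\kappa$.*

**Proof.** Let $g$ be on the route of an edge $XY$ in $S$, where by symmetry $Y\in var(g)$. Let $\rho$ be the partial coloring given by the decisions that $S$ makes strictly above $g$. If $\rho$ assigns $Y$, then $|\pi(g,Y)|=1$.

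Otherwise, at least $k-\Delta$ colors for $Y$ are consistent with $\rho$, and each extends greedily to a proper coloring. A solution subtree spelling an extension of $\rho$ repeats the same decisions, and so contains $g$. Hence $|\pi(g,Y)|\ge k-\Delta$. By splicing, $\pi(g,X)$ and $\pi(g,Y)$ are disjoint, so $|\pi(g,X)|\le\Delta$.

Thus (2) holds with $\ell=\Delta$. Coloring the variables in turn, each uniformly among its available colors, is $(k-\Delta)$-spread. Proposition 2 applies. □

In particular, the bound applies to the minimal AND/OR search graph along every legal tree.

### 4.2 The general case

THEOREM **3** *Let $G$ have an ordering of width $d$, and let $k\ge16d\ln k$. There is a binary constraint network with primal graph $G$ and domain size $k$, backtrack-free along this ordering, such that every circuit representing its solutions has size at least*

$$\left(\frac{k}{16\,d\ln k}\right)^{\kappa}.$$

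**Proof.** Put $f=\lfloor k/(2d)\rfloor\ge k/(4d)$ and $s=\lfloor8d\ln k\rfloor+1$. For each $a\in[k]$, independently choose a uniformly random set $N(a)\subseteq[k]$ of size $f$. Let $R=\{(a,b):b\notin N(a)\}$.

A given product of two $s$-element sets lies in $R$ with probability at most $(1-f/k)^{s^2}\le e^{-s^2/(4d)}$. There are at most $k^{2s}$ such products, and $k^{2s}e^{-s^2/(4d)}<1$. We can therefore fix an $R$ that contains none of them.

Impose $R$ on every edge, with the earlier variable first. The earlier neighbors of a variable forbid at most $df\le k/2$ of its values. So the network is backtrack-free, and choosing each value uniformly among those allowed gives a $(k/2)$-spread distribution on solutions.

If $g$ is on a route of an edge $XY$, with $X$ earlier, splicing gives $\pi(g,X)\times\pi(g,Y)\subseteq R$. Hence (2) holds with $\ell=s-1\le8d\ln k$, and Proposition 2 applies. □

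**Corollary 1** *Fix $G$ and let $k$ grow. In the worst case over consistent constraint networks on $G$, the smallest circuit has size between $\Omega(k^\kappa/\log^\kappa k)$ and $O(k^\kappa)$. The smallest decision circuit has worst-case size $\Theta(k^\kappa)$.*

One network serves for all three kinds of circuit. So on every fixed graph it exhibits a ratio of $k^{pw^*-w^*-o(1)}$ between OR graphs and AND/OR graphs, and of $k^{m^*-w^*-1-o(1)}$ between AND/OR trees and AND/OR graphs.

The logarithm cannot be dropped from the base in Theorem 3. This follows from the classical tabulation method of [Lupanov1956].

**Proposition 3** *For fixed $w\ge1$, every consistent binary network on a clique of $w+1$ variables has a circuit of size $O(k^{w+1}/\log^wk)$.*

**Proof.** Call the variables $X_0,\dots,X_w$. For large $k$, divide the domain into $\lceil k/b\rceil$ blocks of size at most $b=\lfloor(\log_2k)/(2w)\rfloor$. Consider each choice of a block for each of $X_1,\dots,X_w$, together with a subset of each chosen block. Build a circuit listing the assignments from these subsets that satisfy the constraints among $X_1,\dots,X_w$. In total this takes $O(\lceil k/b\rceil^w2^{bw}b^w)=O(k^{w+1/2})$ arcs.

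A value $a$ of $X_0$ selects, in each tuple of blocks, the subsets compatible with it. Join $\langle X_0,a\rangle$ by an AND node to the OR of the selected circuits, omitting empty ones. Taking the OR over $a$ completes the circuit with $O(k\lceil k/b\rceil^w)$ further arcs. □

## 5 Lower Bounds for Belief Networks

In a belief network, two parents of a variable interact through its CPT. We therefore need relations that are hard across every split of a family.

**Proposition 4** *Let $r\ge2$, $0<p\le1/3$ and $s=\lceil8r\ln k/p\rceil\le k$. For each $2\le r'\le r$ there is a relation $R\subseteq[k]^{r'}$ with the following properties.*

1. *Every assignment to the first $r'-1$ coordinates has at least $pk/2$ extensions in $R$.*
2. *Split the coordinates into two nonempty parts. Let $\alpha$ and $\beta$ be nonnegative functions on the assignments to the two parts, each with sum at most $1$ and all values at most $1/s$. Then $\sum_{(y,z)\in R}\alpha(y)\beta(z)\le2p$.*

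**Proof.** Include each tuple independently with probability $p$. By the Chernoff bound, property 1 fails with probability at most $k^{r-1}e^{-pk/8}\le1/k\le1/2$.

Each of $\alpha$ and $\beta$ is dominated by a convex combination of uniform distributions on $s$-element sets. So for property 2 it suffices that every product of two $s$-element sets contains at most $2ps^2$ tuples of $R$. Over all splits there are at most $2^rk^{rs}\le k^{2rs}$ products. Each fails with probability at most $e^{-ps^2/3}\le k^{-8rs/3}$, for a total below $1/2$. □

Given a DAG whose families have at most $r$ variables, define a belief network $P_p$ as follows. Variables without parents are uniform. Every other family receives a relation from Proposition 4, with the child as last coordinate, and the child is uniform over the values allowed by its parents. Then $P_p$ is $(pk/2)$-spread.

THEOREM **4** *Let a DAG have families of size at most $r$, and let $k\ge144r\ln k$. For some belief network over this DAG, every circuit representing the assignments of positive probability has size at least $(k/(144r\ln k))^\kappa$. In particular, so does every weighted circuit having exactly its distribution.*

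**Proof.** Take $P_{1/3}$, so that $s=\lceil24r\ln k\rceil$. Let $g$ be on a route of an edge $XY$ of the moral graph. The two sides of $g$ split a family containing $X$ and $Y$. If $\pi(g,X)$ and $\pi(g,Y)$ both had at least $s$ values, splicing would place a product of two $s$-element sets of tuples inside the family's relation. This contradicts property 2, since $2p<1$. Apply Proposition 2 with $\ell=s-1$ and $\lambda=k/6$. □

### 5.1 Approximate representations

An approximating circuit may spell every assignment, so the sets $\pi(g,X)$ no longer help. It may also be very deep, so we cannot afford a small error at each node of a route. The next proof builds lists by a stopping rule, which incurs the error only once per route.

THEOREM **5** *Let $0<\delta\le1$ and $q=\delta^3k/(6000\,n^9\ln k)\ge1$. Over every connected DAG on $n$ variables there is a belief network $P$ with domain size $k$ such that every weighted circuit within total variation distance $1-\delta$ of $P$ has size at least $\frac\delta2q^\kappa$.*

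**Proof.** Put $p=\delta/(3n^2)$ and $r=n$. Then $2\le s\le9n\ln k/p\le k$, and we take $P=P_p$. Let $C$ be a weighted circuit whose distribution $Q$ is within distance $1-\delta$ of $P$. Let $S$ be its random solution subtree and $x$ the assignment spelled by $S$.

If $C$ is a tree circuit, first contract all arcs between OR nodes, multiplying weights. This preserves $Q$ and does not increase the size. A root path now has fewer than $2n$ internal nodes. Thus $|W(\sigma)|\le6n$ for every kind of circuit.

*The stopping rule.* Orient each edge of $G$ arbitrarily, and consider an edge from $X$ to $Y$. A token walks along the route from $X$ to $Y$. On reaching $g$ it stops with probability $\theta_g(x_X)$, using a fresh coin.

We define the functions $\theta_g$ inductively. First come the nodes containing $X$ but not $Y$, children before parents. Then come the nodes containing $Y$ but not $X$, parents before children. Every route respects this order. So when we come to $g$, the function

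$$v_g(a)=\Pr[\text{the token reaches }g\text{ and }x_X=a]$$

is already determined.

Starting from $v_g$, as long as at least $s$ entries are positive, choose $s$ of them and subtract their minimum from each. This writes $v_g=v_g'+v_g''$. Here $v_g'$ is a nonnegative combination of indicators of $s$-element sets, and the support $A_{XY}(g)$ of $v_g''$ has fewer than $s$ values. Set $\theta_g(a)=v_g'(a)/v_g(a)$, with $0/0=0$. The rule has three properties.

- (a) If the token reaches $g$ and does not stop, then $x_X\in A_{XY}(g)$ with probability one.
- (b) Given that the token stops at $g$, each value of $X$ has probability at most $1/s$.
- (c) The token does not stop at the leaf of $X$, where $v_g$ has only one positive entry.

*The lists.* Let $\mu_{g,X}(a)=\Pr[x_X=a\mid g\in S]$. Let $L(g,X)$ consist of the values $a$ with $\mu_{g,X}(a)\ge p/s$, together with all the sets $A_{XY}(g)$ defined for edges leaving $X$. Then

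$$|L(g,X)|\le s/p+ns\le2s/p.$$

*Covering an edge.* We claim that, for each edge $XY$,

$$\Pr[P(x)>0\text{ and }XY\text{ is not covered in }S]\le3p.\tag{3}$$

If the token never stops, the edge is covered: $X$ is listed along the whole route by (a), and $Y$ is listed at its own leaf. The events "the token stops at $g$" are disjoint, so it suffices to prove (3) conditioned on each one of positive probability.

Given $g\in S$, stopping at $g$ depends only on the $X$-side of $g$ and on the coins. After this conditioning the two sides are therefore still independent, and $x_Y$ still has distribution $\mu_{g,Y}$. By (a) and (c), $X$ is listed on the nonempty part of the route before $g$. Hence the event in (3) implies one of the following two events.

1. $P(x)>0$ and $\mu_{g,Y}(x_Y)\le1/s$.
2. $\mu_{g,Y}(x_Y)>1/s$, and $\mu_{h,Y}(x_Y)<p/s$ at some later node $h$ of the route.

For the first event, take a family containing $X$ and $Y$, and split it by the sides of $g$. Let $\alpha$ be the conditional distribution of its part on the $X$-side. By (b), all values of $\alpha$ are at most $1/s$. Let $\beta$ be the conditional distribution of its other part, set to zero wherever $\mu_{g,Y}(x_Y)>1/s$. All values of $\beta$ are at most $1/s$ as well. Since $P(x)>0$ requires the family's relation to hold, independence and Proposition 4 bound the probability by $2p$.

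For the second event, fix one of the fewer than $s$ values $b$ with $\mu_{g,Y}(b)>1/s$. Let $E_h$ be the event that the token stops at $g$ and that $h$ is the first later node of the route with $\mu_{h,Y}(b)<p/s$. Given $h\in S$, this event depends only on the $X$-side of $h$ and on the coins. So, whenever $E_h$ has positive probability,

$$\Pr[x_Y=b\mid E_h]=\mu_{h,Y}(b)<p/s.$$

The events $E_h$ are disjoint. Summing over $h$ and then over $b$ bounds the conditional probability of the second event by $p$. This proves (3).

*Counting.* Let $Z$ be the set of assignments spelled by solution subtrees in which all edges are covered. There are at most $n^2/2$ edges. By (3), the assignments outside $Z$ with $P(x)>0$ have $Q$-probability at most $3pn^2/2=\delta/2$. Therefore

$$\delta\le\sum_x\min(P(x),Q(x))\le P(Z)+\delta/2.$$

By Proposition 1, every $x\in Z$ has a step $\sigma$ and $\kappa$ variables $X$ such that $x_X\in\bigcup_{g\in W(\sigma)}L(g,X)$. Each such union has at most $12ns/p$ values. There are at most $|C|$ steps and at most $n^\kappa$ choices of variables. By (1),

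$$\frac\delta2\le P(Z)\le|C|\left(\frac{24n^2s}{p^2k}\right)^\kappa\le|C|\left(\frac{5832\,n^9\ln k}{\delta^3k}\right)^\kappa\le|C|\,q^{-\kappa}.\qquad\Box$$

Zeros in the CPTs are not essential. Take the network constructed for $\delta/2$, and mix each CPT with the uniform one at weight $\delta/(2n)$. This moves the joint distribution by at most $\delta/2$. Any circuit within $1-\delta$ of the resulting strictly positive network therefore obeys the bound for $\delta/2$.

## 6 Conclusions, Discussion, Related Work

On every fixed connected graph, the three search spaces of [Dechter] have the best possible exponents of $k$. In the worst case, further merging and dynamic ordering gain only a factor independent of $k$. Overlapping branches gain at most a power of $\log k$, and so does approximation of belief networks.

Some questions remain. The hard networks of Theorems 3–5 are chosen at random, and we have not determined the exact power of $\log k$. Theorem 5 needs $k$ to be polynomially large in $n$, whereas Theorems 2–4 do not. All the bounds concern representations of the solution set or of the joint distribution. They do not limit arbitrary algorithms for a single query, for which conditional lower bounds are given in [Marx2010].

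**Relationship with factorized databases.** [Olteanu & Závodný2015] give tight size bounds for representations that follow a fixed tree of variables. For unrestricted circuits and bounded arity, [Berkholz & Vinall-Smeeth2023] obtained an exponent that is a small power of the tree-width, and [Berkholz & Vinall-Smeeth2025] raised it to $\Omega(w^*)$. The use of random relations without large products comes from their work. They measure size against the number of input tuples, which for binary networks on a fixed graph is $O(k^2)$. Theorem 3 gives the exact exponent in terms of $k$, together with the exponents for chains and trees.

**Relationship with monotone circuits.** [Komarath et al.2022] proved that monotone arithmetic circuits, branching programs and formulas for homomorphism polynomials have exactly the exponents $w^*+1$, $pw^*+1$ and $m^*$. We borrow from them the idea of reading a tree-decomposition off a parse tree. Their circuits take the table entries as indeterminates, which forces each gate to fix its boundary values. A circuit built for one known network is under no such obligation, as Example 1 shows, and the lists take its place. For a single edge, the threshold argument of Proposition 2 is essentially the classical one for Boolean sums [Mehlhorn1979, Pippenger1980].

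**Relationship with knowledge compilation.** [Amarilli et al.2020] prove bounds of $2^{\Omega(w^*)}$ for DNNFs and $2^{\Omega(pw^*)}$ for nondeterministic read-once branching programs. These hold for all monotone CNFs of bounded arity and degree. They apply to Boolean domains, which our bounds do not reach, but they lose a degree-dependent factor in the exponent. Lower bounds for approximate representation of particular families appear in [Martens & Medabalimi2014] and [de Colnet & Mengel2020]. We know of no earlier approximation bound having the exact exponent on every DAG.

## References

[Alon et al.1995] Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *Journal of the ACM* 42.

[Amarilli et al.2020] Amarilli, A.; Capelli, F.; Monet, M.; and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64.

[Berkholz & Vinall-Smeeth2023] Berkholz, C., and Vinall-Smeeth, H. 2023. A dichotomy for succinct representations of homomorphisms. In *ICALP*.

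[Berkholz & Vinall-Smeeth2025] Berkholz, C., and Vinall-Smeeth, H. 2025. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv preprint.

[Darwiche & Marquis2002] Darwiche, A., and Marquis, P. 2002. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17.

[de Colnet & Mengel2020] de Colnet, A., and Mengel, S. 2020. Lower bounds for approximate knowledge compilation. In *IJCAI*.

[Dechter] Dechter, R. AND/OR search spaces for graphical models. University of California, Irvine.

[Komarath et al.2022] Komarath, B.; Pandey, A.; and Rahul, C. S. 2022. Monotone arithmetic complexity of graph homomorphism polynomials. In *ICALP*.

[Lupanov1956] Lupanov, O. B. 1956. On rectifier and switching-and-rectifier schemes. *Doklady Akademii Nauk SSSR* 111.

[Martens & Medabalimi2014] Martens, J., and Medabalimi, V. 2014. On the expressive efficiency of sum product networks. arXiv preprint.

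[Marx2010] Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

[Mehlhorn1979] Mehlhorn, K. 1979. Some remarks on Boolean sums. *Acta Informatica* 12.

[Olteanu & Závodný2015] Olteanu, D., and Závodný, J. 2015. Size bounds for factorised representations of query results. *ACM Transactions on Database Systems* 40.

[Pippenger1980] Pippenger, N. 1980. On another Boolean matrix. *Theoretical Computer Science* 11.

[Poon & Domingos2011] Poon, H., and Domingos, P. 2011. Sum-product networks: A new deep architecture. In *UAI*.
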